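# Coverage of pooled posteriors in likelihood-free inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood-free posteriors computed from different summary statistics can be combined in a linear opinion pool, without estimating the dependence between the summaries. Existing theory concerns the risk of the pooled mean. We ask whether credible sets of the pool are confidence sets. We prove that equal-tailed intervals have at least nominal asymptotic coverage at every level, for any number of components, any fixed weights and any correlation between compatible summaries. The components may be approximate Bayesian computation posteriors with non-negligible tolerance. Highest posterior density regions of the pool, in contrast, can undercover in every dimension. For asymptotically normal components, their worst-case error rate is $\{2+o(1)\}\alpha$ as the nominal rate $\alpha$ tends to zero, and the excess vanishes as the dimension grows. Recentring the components before pooling can reduce coverage almost to zero. As a by-product, we determine the exact range of levels at which an average of one-sided $p$-values is valid under arbitrary Gaussian dependence.

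## 1 Introduction

Likelihood-free inference (LFI) methods, such as approximate Bayesian computation (ABC; Sisson et al., 2018) and Bayesian synthetic likelihood (BSL; Price et al., 2018), approximate a posterior by comparing observed and simulated summary statistics. Their cost grows quickly with the number of summaries. Frazier et al. (2022) therefore propose to run several low-dimensional analyses and mix the resulting posteriors. They give conditions under which the mean of this pool has smaller asymptotic risk than the mean of either component.

A posterior is also used to report uncertainty. Frazier et al. (2022) observe that their pools can be conservative, and compare their covariance matrices, but do not study coverage. The question is delicate because the pool does not satisfy a Bernstein–von Mises theorem. Its components are separated by random distances of the same order as their widths, so its shape stays random in the limit and may be skewed or multimodal. The law of this shape depends on cross-covariances that the user has chosen not to estimate.

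This paper makes three contributions. Firstly, we show that equal-tailed credible intervals of the pool are asymptotically valid confidence intervals, whatever those cross-covariances are. No correction is needed for the number of components or for an ABC tolerance of the same order as the sampling error.

Secondly, we show that highest posterior density (HPD) regions do not share this guarantee, and we determine how badly they can fail at high credibility levels. Uniformly over the dimension, the number of components, the weights and the dependence, the error rate can at most double. The factor two is sharp.

Lastly, we examine two variants of the pool proposed by Frazier et al. (2022). The recentred pool admits no positive lower bound on coverage, even with two independent summaries and the risk-optimal weight. A weight that responds to disagreement between the components can also cause undercoverage.

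Section 2 defines the pools and reviews earlier work. Section 3 gives the main results, Section 4 treats the variants, and Section 5 lists what remains open. Proofs are in the Appendix.

## 2 Likelihood-free inference and the choice of credible set

### 2.1 Pooled posteriors

We observe data $\boldsymbol y$ of size $n$ and wish to infer $\theta\in\mathbb R^d$. For $j=1,\dots,k$, let $S_j$ be a vector of summaries and $\widetilde\pi(\theta|S_j)$ an LFI posterior based on it, with mean $\bar\theta_j$ and covariance matrix $\overline\Sigma_j$. Write $S=(S_1^\top,\dots,S_k^\top)^\top$. The linear opinion pool (Stone, 1961) is
$$
\widetilde\pi_\omega(\theta|S)=\sum_{j=1}^k\omega_{j,n}\,\widetilde\pi(\theta|S_j),\qquad \omega_{j,n}\ge0,\quad\sum_j\omega_{j,n}=1 .
$$
We denote the corresponding distribution by $\widetilde\Pi_\omega$. For $k=2$, Frazier et al. (2022) give the second component one of the weights
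$$
\widehat\omega=\frac{\operatorname{tr}\overline\Sigma_1}{\operatorname{tr}\overline\Sigma_1+\operatorname{tr}\overline\Sigma_2},\qquad
\widetilde\omega=\frac{\operatorname{tr}\overline\Sigma_1}{\|\bar\theta_1-\bar\theta_2\|^2+\operatorname{tr}\overline\Sigma_1+\operatorname{tr}\overline\Sigma_2},
\tag{2.1}
$$
where we have taken their loss matrix to be the identity. They also consider a *recentred pool*, in which each component is translated to the pooled mean before mixing.

### 2.2 Choosing a credible set

Fix $\alpha\in(0,1)$ and $a\in\mathbb R^d\setminus\{0\}$, and let $F_n(s)=\widetilde\Pi_\omega(a^\top\theta\le s)$. The equal-tailed interval for $a^\top\theta$ and the HPD region for $\theta$ are
$$
I_n=\{s:\alpha/2\le F_n(s)\le1-\alpha/2\},
$$
$$
C_n=\big\{\theta:\widetilde\Pi_\omega\{\theta':\widetilde\pi_\omega(\theta'|S)\le\widetilde\pi_\omega(\theta|S)\}\ge\alpha\big\}.
$$
For a normal posterior on the line these coincide. For a pool they need not.

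Linear pools are known to be overdispersed in the sense of variances. Gneiting and Ranjan (2013) show this for the probability integral transform, and Knüppel and Krüger (2022), who also propose recentring, show it for the predictive variance. In LFI, Hermans et al. (2022) find empirically that ensembling improves coverage, while Yao et al. (2023) and Wang and Nott (2026) study how to learn pooling weights. Variance comparisons do not determine coverage, as Section 4 will show.

The closest coverage results come from the literature on combining $p$-values, since $F_n$ evaluated at the truth is an average of posterior tail areas. Under arbitrary dependence, twice an average of $p$-values is a $p$-value, and the factor two cannot be reduced (Rüschendorf, 1982; Meng, 1994; Vovk and Wang, 2020). For asymptotically normal components this bounds the error rate of $I_n$ by $2\alpha$. Tian et al. (2023, Corollary 1) remove the factor for $k$ equally weighted one-sided Gaussian $p$-values at levels below $1/(2k)$, and leave open whether that restriction can be lifted. We know of no corresponding result for $C_n$, which is not determined by an average of component $p$-values.

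## 3 Coverage of pooled posteriors

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $\mathcal I=\phi\circ\Phi^{-1}$. The normal density is $N(\cdot\,;m,\Sigma)$, the determinant of $\Sigma$ is $|\Sigma|$, and $\Rightarrow$ denotes weak convergence. Probabilities refer to repeated sampling of $\boldsymbol y$. The positive constants $c$ and $C$ may change between uses.

### 3.1 Asymptotic framework

Let $b_j(\theta)$ be the limiting mean of $S_j$ under the model, and stack these vectors as $b(\theta)$. Both $k$ and $d$ are fixed as $n\to\infty$.

**Assumption 1.** For some $\theta_0$, $\xi_n:=\sqrt n\{S(\boldsymbol y)-b(\theta_0)\}\Rightarrow\xi\sim N(0,V)$. The diagonal blocks $V_j$ of $V$ are positive definite, and each $B_j=\nabla_\theta b_j(\theta_0)$ has rank $d$.

Thus the summaries are compatible with the model and obey a joint central limit theorem. The off-diagonal blocks of $V$ are unrestricted. In particular $V$ may be singular, so the sets of summaries may overlap.

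Let $f_{j,n}$ be the density of $t=\sqrt n(\theta-\theta_0)$ under $\widetilde\pi(\theta|S_j)$, and let $\xi_{j,n}$ be the $j$th block of $\xi_n$.

**Assumption 2 (Limiting posteriors).** For each $j$, $\int|f_{j,n}(t)-q_j(t|\xi_{j,n})|\,\mathrm dt=o_p(1)$, where
$$
q_j(t|x)\propto\int N(x+u;B_jt,V_j)\,\kappa_j(\mathrm du),
$$
and the probability measure $\kappa_j$ is either the point mass $\delta_0$ or has an even, log-concave density.

The case $\kappa_j=\delta_0$ describes BSL, and ABC with tolerance $o(n^{-1/2})$. It is the setting of Frazier et al. (2022), and gives
$$
q_j(t|\xi_j)=N(t;X_j,\Sigma_j),\qquad \Sigma_j=(B_j^\top V_j^{-1}B_j)^{-1},\qquad X_j=\Sigma_jB_j^\top V_j^{-1}\xi_j\sim N(0,\Sigma_j).
$$
The other case describes ABC with tolerance of order $n^{-1/2}$, where $\kappa_j$ is the rescaled kernel. It includes Gaussian kernels and accept/reject ABC in any norm. We take the convergence as a high-level condition; see Frazier et al. (2018) and Li and Fearnhead (2018) for derivations of limits of this type.

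**Assumption 3.** There are constants $\omega_j$ such that $\omega_{j,n}=\omega_j+o_p(1)$.

Assumption 3 holds for $\widehat\omega$ whenever $n\overline\Sigma_j=\Sigma_j+o_p(1)$. For HPD regions we need one more condition.

**Assumption 4.** For each $j$, $\kappa_j=\delta_0$ and $\sup_t|f_{j,n}(t)-q_j(t|\xi_{j,n})|=o_p(1)$.

All our counterexamples use the *normal location model*. Here the observations are iid $N\{(\theta^\top,\dots,\theta^\top)^\top,V\}$, $S_j$ is the sample mean of the $j$th block, the prior is flat, and each component is the exact posterior given $S_j$. Then $f_{j,n}=N(\cdot\,;X_j,\Sigma_j)$ with $(X_1,\dots,X_k)\sim N(0,V)$, for every $n$. The failures we exhibit are therefore caused by pooling alone.

### 3.2 Equal-tailed intervals

**Theorem 1.** *Under Assumptions 1–3, $U_n=F_n(a^\top\theta_0)$ satisfies*
$$
\limsup_n\operatorname{pr}(U_n\le u)\le u,\qquad\limsup_n\operatorname{pr}(U_n\ge1-u)\le u\qquad(0<u<1/2).
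$$
*Consequently, $\liminf_n\operatorname{pr}(a^\top\theta_0\in I_n)\ge1-\alpha$ for every $\alpha\in(0,1)$.*

The bound is attained when the components are asymptotically normal and identical. The theorem also has content for a single ABC posterior. With more summaries than parameters, a non-negligible tolerance can make the shape of the posterior random and increase the sampling variance of its mean (Li and Fearnhead, 2018). Theorem 1 shows that the added posterior spread compensates for both effects, in each tail and at every level.

The proof uses the following property of each component.

**Lemma 1.** *For a Borel set $A\subset\mathbb R^d$, let $H(x)=\int_Aq_j(t|V_j^{1/2}x)\,\mathrm dt$. Then $H$ is smooth and $\|\nabla H\|\le\mathcal I(H)$.*

For $\kappa_j=\delta_0$ this is a known property of Gaussian smoothing (Bakry and Ledoux, 1996), also used to certify classifiers (Salman et al., 2019). Since $\mathcal I$ is concave, the property passes to the pool. The probit of the pooled tail area is then an odd, 1-Lipschitz function of a standard normal vector, and Gaussian isoperimetry bounds its tails.

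**Corollary 1.** *Let $(Z_1,\dots,Z_k)$ be jointly normal with standard normal marginals. For any fixed weights $\omega_j\geq0$ summing to one,*
$$
\operatorname{pr}\Big\{\sum_j\omega_j\Phi(Z_j)\le u\Big\}\le u\qquad(0<u<1/2).
$$

This extends the range $u<1/(2k)$ of Tian et al. (2023) to the largest possible one. Indeed, with $Z_2=-Z_1$ and equal weights the average is exactly $1/2$, so the inequality fails for every $u\in[1/2,1)$.

### 3.3 Highest posterior density regions

Define the worst-case error rate
$$
\beta_d(\alpha)=\sup\,\limsup_n\operatorname{pr}(\theta_0\notin C_n),
$$
where the supremum is over all $k$, and all models, summaries and weights satisfying Assumptions 1–4 in dimension $d$. Taking $k=1$ shows that $\beta_d(\alpha)\ge\alpha$.

**Theorem 2.**

1. *The worst-case inflation of the error rate at high credibility levels is exactly two:*
$$
\lim_{\alpha\to0}\,\sup_{d\ge1}\frac{\beta_d(\alpha)}{\alpha}=\lim_{\alpha\to0}\frac{\beta_1(\alpha)}{\alpha}=2 .
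$$
2. *For every $d$, $\liminf_{\alpha\to0}\beta_d(\alpha)/\alpha>1$.*
3. *For fixed $\alpha<1/2$, $\beta_d(\alpha)=\alpha+O\{(d^{-1}\log d)^{1/2}\}$ as $d\to\infty$.*

*The lower bounds in parts 1 and 2 need only two components.*

The upper bounds must handle level sets of normal mixtures with arbitrarily many components and arbitrary covariance matrices. The next lemma does so without describing those sets. For a density $f$, put
$$
p(f)=\int f(t)\,1\{f(t)\le f(0)\}\,\mathrm dt .
$$
If $f_n$ is the pooled density of $t$, then $\theta_0\notin C_n$ exactly when $p(f_n)<\alpha$.

**Lemma 2.** *Let $f=\sum_j\omega_jN(\cdot\,;\Sigma_j^{1/2}z_j,\Sigma_j)$ for fixed $z_j\in\mathbb R^d$. Let $J$ have probabilities $\omega_j$, let $G\sim N(0,I_d)$ be independent of $J$, and define the event*
$$
\mathcal L=\big\{f\big(\Sigma_J^{1/2}(z_J+G)\big)\le f(0)\big\},
$$
*which has probability $p(f)$. Put $R=\sum_jv_j\|z_j\|^2$, where $v_j\propto\omega_j|\Sigma_j|^{-1/2}$ and $\sum_jv_j=1$. Then*
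$$
\mathbb E\big[(\|G\|^2+z_J^\top G)1_{\mathcal L}\big]=d\int\min\{f(t),f(0)\}\,\mathrm dt\ \ge\ \mathbb E\big[\|G\|^21\{\|G\|^2\ge R\}\big].
\tag{3.1}
$$

For intuition, suppose that every $\|z_j\|$ equals a large $r$. The right side of (3.1) is about $r^2\operatorname{pr}(\chi_d^2>r^2)$. On the relevant tail event $\|G\|$ is at most about $r$, so the left side is at most about $2r^2p(f)$. Pooling can thus roughly halve the $p$-value shared by the components, but cannot reduce it further.

The following non-asymptotic bound in $\alpha$ and $d$ makes this precise. Let $x_u$ satisfy $\operatorname{pr}(\chi^2_d>x_u)=u$.

**Lemma 3.** *Let $\gamma\in(\alpha,1)$ satisfy $x_\gamma\ge d+4$, and put $y=(\gamma/\alpha-1)x_\gamma$. For every $\eta\in(0,1)$ with $\eta y\ge1$,*
$$
\beta_d(\alpha)\le\gamma+\alpha^{-1}(1-\eta^2)^{-d/2}e^{-\eta y}.
\tag{3.2}
$$

### 3.4 Example: the truth between two modes

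Consider the normal location model with $d=1$ and $k=2$. For $s>1$ and $Z\sim N(0,1)$, take $X_1=-Z$, $X_2=Z/s$ and $\omega_2=\omega_1/s^2$. Given $Z=z$, the pooled density is
$$
f(t)=\omega_1\{\phi(t+z)+s^{-1}\phi(st-z)\}.
\tag{3.3}
$$
When $|z|>1$, the true value $t=0$ is a local minimum of $f$. The narrow component lifts the inner tail of the wide one above the level $f(0)$, at little cost in probability.

For $z>\{2\log(1+s)\}^{1/2}$, put $r_1=\{z^2-2\log(1+1/s)\}^{1/2}$ and $r_2=\{z^2-2\log(1+s)\}^{1/2}$. The Appendix shows that
$$
p(f)\le\bar p(z):=\omega_1\Big[\bar\Phi(r_1)+\bar\Phi\Big(z+\frac{z+r_2}{s}\Big)\Big]+\omega_2\Big[\bar\Phi(r_2)+\bar\Phi\{z+s(z+r_1)\}\Big].
\tag{3.4}
$$
It follows that the error rate is at least $\{2(1+s^2)/(1+s)^2+o(1)\}\alpha$ as $\alpha\to0$. Undercoverage is already present at the 95% level. For $s=4$ we have $\bar p(1.95)<0.049$, so the error rate is at least $2\bar\Phi(1.95)>0.051$.

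The weights here favour the wider component. Such weights arise from $\widehat\omega$ for the marginal of one parameter, when the traces in (2.1) are dominated by another. Perfect correlation is not essential either. The event $\{p(f)<\alpha\}$ is open in $(X_1,X_2)$, so strict undercoverage survives a small change in the correlation.

### 3.5 Incompatible summaries

Some components may use incompatible summaries, or discrepancies for which no limit theory is available. Theorem 1 still applies to the rest of the pool.

**Corollary 2.** *Suppose that Assumptions 1 and 2 hold for the components in a set $\mathcal J$, the other components being arbitrary. Suppose that the weights, which may depend on the data, satisfy $\omega_{j,n}\ge\underline\omega_j-o_p(1)$ for $j\in\mathcal J$, with constants $\underline\omega_j\ge0$ and $\rho=\sum_{j\in\mathcal J}\underline\omega_j>0$. Then*
$$
\limsup_n\operatorname{pr}(a^\top\theta_0\notin I_n)\le\alpha/\rho .
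$$

For instance, a 95% interval has asymptotic coverage at least 93.75% if a fifth of the weight is placed on arbitrary posteriors.

## 4 Other types of pooling

In the normal limit, the recentred pool has covariance matrix $\sum_j\omega_j\Sigma_j$. By convexity this dominates the sampling covariance of its mean $\sum_j\omega_jX_j$, so the recentred pool is always conservative in the sense of variances. This does not protect its intervals.

The weight $\widetilde\omega$ raises a different issue. For compatible summaries, all three terms of its denominator in (2.1) are typically of order $1/n$. Its limit is then random, and Assumption 3 fails.

**Theorem 3.** *Fix $\alpha\in(0,1)$, and consider the equal-tailed interval for the first coordinate of $\theta$ in the normal location model with $k=d=2$.*

1. *For every $\delta>0$ there are independent summaries for which the recentred pool with weight $\widehat\omega$ has coverage below $\delta$, for all $n$.*
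2. *There is a matrix $V$ for which the linear pool with weight $\widetilde\omega$ has coverage that is constant in $n$ and strictly below $1-\alpha$.*

In part 1, independence makes $\widehat\omega$ the weight that minimises the mean squared error of the pooled mean. The failure occurs because a diffuse component of small weight moves the centre a long way, while barely changing the quantiles about that centre.

The loss in part 2 is limited. Since $\widetilde\omega\le\widehat\omega$, Corollary 2 bounds the error rate by $\alpha/(1-\omega_0)$ when $\widehat\omega$ converges in probability to $\omega_0<1$.

The loss can also be removed. Suppose that each $n\overline\Sigma_j$ has a constant positive definite limit, and multiply $\|\bar\theta_1-\bar\theta_2\|^2$ in (2.1) by $n^{-1/2}$. The new weight has the same limit as $\widehat\omega$ when $\bar\theta_1-\bar\theta_2=O_p(n^{-1/2})$. It tends to zero when the two means have different limits. Corollary 2 with $\rho=1$ then gives nominal coverage both for two compatible components and for a compatible first component paired with an inconsistent second one. This guarantee is pointwise, and does not cover incompatibility that shrinks with $n$.

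## 5 Discussion

Whether a pooled posterior quantifies uncertainty reliably depends on how it is summarised. Quantiles of the plain linear pool, with asymptotically constant weights, give valid intervals without any knowledge of the dependence between summaries. HPD regions can undercover by a bounded factor, and intervals from the recentred pool can fail almost completely.

Several questions remain open. Theorem 2 identifies the worst case over all dimensions, but for each fixed $d\ge2$ it only places the small-$\alpha$ inflation factor in $(1,2]$. We have not proved that $\beta_d(\alpha)\le2\alpha$ at every level, and (3.2) is weak at conventional levels in low dimension. The HPD results also assume a negligible ABC tolerance. Finally, all our results ignore Monte Carlo error in the component posteriors.

## References

Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae*, 123:259–281.

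Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 30:207–216.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 214:547–563.

Frazier, D. T., Drovandi, C., Kock, L., and Nott, D. J. (2022). Pooling information in likelihood-free inference. arXiv:2212.02658.

Frazier, D. T., Martin, G. M., Robert, C. P., and Rousseau, J. (2018). Asymptotic properties of approximate Bayesian computation. *Biometrika*, 105:593–607.

Gneiting, T. and Ranjan, R. (2013). Combining predictive distributions. *Electronic Journal of Statistics*, 7:1747–1782.

Hallman, E. (2024). Extremal bounds for Gaussian trace estimation. arXiv:2411.15454.

Hermans, J., Delaunoy, A., Rozet, F., Wehenkel, A., Begy, V., and Louppe, G. (2022). A crisis in simulation-based inference? Beware, your posterior approximations can be unfaithful. *Transactions on Machine Learning Research*.

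Knüppel, M. and Krüger, F. (2022). Forecast uncertainty, disagreement, and the linear pool. *Journal of Applied Econometrics*, 37:23–41.

Li, W. and Fearnhead, P. (2018). Convergence of regression-adjusted approximate Bayesian computation. *Biometrika*, 105:301–318.

Meng, X.-L. (1994). Posterior predictive $p$-values. *Annals of Statistics*, 22:1142–1160.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343.

Price, L. F., Drovandi, C. C., Lee, A., and Nott, D. J. (2018). Bayesian synthetic likelihood. *Journal of Computational and Graphical Statistics*, 27:1–11.

Rüschendorf, L. (1982). Random variables with maximum sums. *Advances in Applied Probability*, 14:623–632.

Salman, H. et al. (2019). Provably robust deep learning via adversarially trained smoothed classifiers. *Advances in Neural Information Processing Systems*, 32.

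Sato, K. and Yamazato, M. (1978). On distribution functions of class L. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 43:273–308.

Sisson, S. A., Fan, Y., and Beaumont, M. (2018). *Handbook of Approximate Bayesian Computation*. Chapman and Hall/CRC.

Stone, M. (1961). The opinion pool. *Annals of Mathematical Statistics*, 32:1339–1342.

Sudakov, V. N. and Tsirelson, B. S. (1978). Extremal properties of half-spaces for spherically invariant measures. *Journal of Soviet Mathematics*, 9:9–18.

Székely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. *Probability Theory and Related Fields*, 126:184–202.

Tian, J., Chen, X., Katsevich, E., Goeman, J., and Ramdas, A. (2023). Large-scale simultaneous inference under dependence. *Scandinavian Journal of Statistics*, 50. arXiv:2102.11253.

Vovk, V. and Wang, R. (2020). Combining $p$-values via averaging. *Biometrika*, 107:791–808.

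Wang, Y. and Nott, D. J. (2026). Learning the distance for ABC and localized neural posterior estimation. arXiv:2606.22981.

Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class L. *Annals of Probability*, 6:523–531.

Yao, Y., Blancard, B. R.-S., and Domke, J. (2023). Simulation based stacking. arXiv:2310.17009.

## Appendix: Proofs of Main Results

We use four published facts.

- **(F1)** If a Borel set has standard Gaussian measure at least $1/2$, then for $s>0$ its open $s$-neighbourhood has measure at least $\Phi(s)$ (Borell, 1975; Sudakov and Tsirelson, 1978).
- **(F2)** Integrating a log-concave function over some of its variables gives a log-concave function (Prékopa, 1973).
- **(F3)** A real random variable whose density is $\phi$ times a log-concave function has the law of $\psi(G)$, where $G\sim N(0,1)$ and $\psi$ is nondecreasing and 1-Lipschitz (Caffarelli, 2000).
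- **(F4)** A positive linear combination of independent chi-squared variables is unimodal, being self-decomposable (Yamazato, 1978).

### A.1 Equal-tailed intervals

**Proof of Lemma 1.** Drop the index $j$. Replacing $B$ by $V^{-1/2}B$ and $\kappa$ by its image under $V^{-1/2}$, we may assume $V=I$. Put $Y=Bt-u$, and let $P_x$ be the law of $(t,u)$ proportional to
$$
\exp(-\|x-Y\|^2/2)\,\mathrm dt\,\kappa(\mathrm du).
$$
Since $B$ has full column rank, the integral over $t$ is bounded in $u$. The normalising constant is therefore finite for every $x$. So $\{P_x\}$ is an exponential family with unrestricted natural parameter $x$ and sufficient statistic $Y$. Hence $H(x)=P_x(t\in A)$ is smooth, and
$$
\nabla H(x)=\operatorname{Cov}_x\{1_A(t),Y\}.
$$
This vanishes if $H(x)\in\{0,1\}$, so assume $0<H(x)<1$.

Fix a unit vector $e$. If $\kappa=\delta_0$, then $Y$ is normal and its covariance matrix is the orthogonal projection onto the range of $B$. Thus $e^\top Y$ is normal with variance at most one. If $\kappa$ has density $K$, then $Y$ has density proportional to
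$$
e^{-\|y\|^2/2}\,e^{x^\top y}\int K(Bt-y)\,\mathrm dt .
$$
Applying (F2) to $t$ and to the coordinates of $y$ orthogonal to $e$ shows that the density of $e^\top Y$ is $\phi$ times a log-concave function. In both cases $e^\top Y$ has the law of $\psi(G)$ as in (F3).

Choose $g$ with $\operatorname{pr}(G>g)=H(x)$. Among events of a given probability, an upper tail of a variable has the largest covariance with it. Therefore
$$
e^\top\nabla H(x)\le\operatorname{Cov}\{1(G>g),\psi(G)\}\le\operatorname{Cov}\{1(G>g),G\}=\phi(g)=\mathcal I\{H(x)\}.
$$
The second inequality holds because $1(G>g)$ and $G-\psi(G)$ are both nondecreasing in $G$. Taking the supremum over $e$ completes the proof. ∎

**Proof of Theorem 1.** Write $\xi=V^{1/2}\zeta$ with $\zeta$ standard normal. Then $V_j^{-1/2}\xi_j=P_j\zeta$ for matrices satisfying $P_jP_j^\top=I$. Let $H_j$ be the function in Lemma 1 for $A=\{t:a^\top t\le0\}$. It takes values in $(0,1)$. By Assumptions 1–3 and continuity of $H_j$,
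$$
U_n\Rightarrow U(\zeta):=\sum_j\omega_jH_j(P_j\zeta).
$$
The function $\mathcal I$ is concave, since $\mathcal I''=-1/\mathcal I$. Lemma 1 gives
$$
\|\nabla U(\zeta)\|\le\sum_j\omega_j\,\mathcal I\{H_j(P_j\zeta)\}\le\mathcal I\{U(\zeta)\},
$$
so $g=\Phi^{-1}\circ U$ is 1-Lipschitz.

Since $\kappa_j$ is symmetric, $q_j(-t|-x)=q_j(t|x)$. Hence $H_j(-x)=1-H_j(x)$ and $g$ is odd. The set $\{g\ge0\}$ therefore has Gaussian measure at least $1/2$. Its open $s$-neighbourhood lies in $\{g>-s\}$, so (F1) gives
$$
\operatorname{pr}\{U(\zeta)\le\Phi(-s)\}=\operatorname{pr}\{g(\zeta)\le-s\}\le\Phi(-s)\qquad(s>0).
$$
The same bound holds for $1-U(\zeta)$ by symmetry. The portmanteau theorem, applied to the closed sets $[0,u]$ and $[1-u,1]$, gives the result. ∎

**Proof of Corollary 1.** In the normal location model with $d=1$, $a=1$ and $X_j=-Z_j$, we have $U_n=\sum_j\omega_j\Phi(Z_j)$ for every $n$. Apply Theorem 1. ∎

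**Proof of Corollary 2.** We may assume $\alpha<\rho$. Let $U_n'$ be the analogue of $U_n$ for the pool over $\mathcal J$ with weights $\underline\omega_j/\rho$. Discarding nonnegative terms gives
$$
U_n\ge\rho U_n'-o_p(1),\qquad1-U_n\ge\rho(1-U_n')-o_p(1).
$$
Apply Theorem 1 to $U_n'$ with $u=\alpha/(2\rho)+\epsilon<1/2$, and let $\epsilon\to0$. ∎

### A.2 Upper bounds for HPD regions

A normal mixture density is real-analytic and nonconstant, so its level sets have Lebesgue measure zero. By dominated convergence, the functional $p$ is therefore continuous at every such density for the norm $\|\cdot\|_1+\sup|\cdot|$.

**Proof of Lemma 2.** Let $f_j$ denote the $j$th normal density and put $h=\min\{f,f(0)\}$. The function $h$ is Lipschitz, equals $f$ outside a compact set, and has gradient $1\{f\le f(0)\}\nabla f$ almost everywhere. Integration by parts gives
$$
d\int h=-\int t^\top\nabla h(t)\,\mathrm dt=\sum_j\omega_j\int_{\{f\le f(0)\}}t^\top\Sigma_j^{-1}(t-\Sigma_j^{1/2}z_j)\,f_j(t)\,\mathrm dt .
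$$
Substituting $t=\Sigma_j^{1/2}(z_j+G)$ turns the quadratic term into $(z_j+G)^\top G$. This proves the equality in (3.1).

Let $c_j=\max f_j=(2\pi)^{-d/2}|\Sigma_j|^{-1/2}$. Jensen's inequality with weights $v_j$ gives
$$
f(0)=\sum_j\omega_jc_je^{-\|z_j\|^2/2}\ge\sum_j\omega_jc_je^{-R/2}.
$$
Hence $h\ge\sum_j\omega_j\min(f_j,c_je^{-R/2})$. By an affine change of variables, each of these minima has integral
$$
(2\pi)^{-d/2}\int\min(e^{-\|t\|^2/2},e^{-R/2})\,\mathrm dt=d^{-1}\mathbb E\big[\|G\|^21\{\|G\|^2\ge R\}\big],
$$
where the equality follows from the same integration by parts. ∎

We next need a tail comparison for quadratic forms. The interpolation argument is that of Székely and Bakirov (2003); see also Hallman (2024). We combine it with a bound on the mode of a self-decomposable law, in the manner of Sato and Yamazato (1978).

**Lemma 4.** *Let $G_i$ be iid $N(0,1)$, and let finitely many $\lambda_i\in[0,1]$ sum to the integer $d$. For $x\ge d+4$,*
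$$
\operatorname{pr}\Big(\sum_i\lambda_iG_i^2>x\Big)\le\operatorname{pr}(\chi_d^2>x).
$$

**Proof.** If some coefficient lies in $(0,1)$, then at least two do, say $\lambda_1\ge\lambda_2$. Increase $\lambda_1$ and decrease $\lambda_2$ at unit speed until one of them reaches $1$ or $0$. Finitely many such moves lead to $\chi^2_d$. It suffices to show that the tail probability does not decrease during a move.

Let $L(r)=\prod_i(1+2\lambda_ir)^{-1/2}$. The tail probability, as a function of $x$, has Laplace transform $\{1-L(r)\}/r$. The derivative of this transform along the move is
$$
-2(\lambda_1-\lambda_2)\,\frac{rL(r)}{(1+2\lambda_1r)(1+2\lambda_2r)} .
$$
Let $g$ be the density of the sum of independent variables distributed as $\sum_i\lambda_iG_i^2$, $\lambda_1\chi_2^2$ and $\lambda_2\chi_2^2$. It is continuously differentiable with $g(0)=0$. Inverting the transform, the tail probability has derivative $-2(\lambda_1-\lambda_2)g'(x)$ along the move.

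Now $g$ is the density of a form $\sum_l\mu_lG_l^2$ with $\mu_l>0$ and $\sum_l\mu_l\le d+4$. Differentiating its Laplace transform gives
$$
xg(x)=\sum_l\mu_l\,(g*e_l)(x),
$$
where $e_l$ is the density of $\mu_l\chi_2^2$. At a maximiser $x^\circ$ of $g$ we have $(g*e_l)(x^\circ)\le g(x^\circ)$, so $x^\circ\le d+4$. By (F4), $g'(x)\le0$ for $x\ge d+4$, as required. ∎

**Proof of Lemma 3.** Let $f=\sum_j\omega_jN(\cdot\,;X_j,\Sigma_j)$. Assumptions 1–4 and the continuity of $p$ give $p(f_n)\Rightarrow p(f)$. It is therefore enough to bound $\operatorname{pr}\{p(f)\le\alpha\}$.

Put $Z_j=\Sigma_j^{-1/2}X_j$ and $Z=(Z_1,\dots,Z_k)$. We apply Lemma 2 conditionally on $Z$, with $(J,G)$ independent of $Z$. Write $Z_j=M_j\zeta$, with $\zeta$ standard normal and $M_jM_j^\top=I_d$. Then
$$
R=\zeta^\top\Big(\sum_jv_jM_j^\top M_j\Big)\zeta .
$$
The matrix is a nonrandom average of orthogonal projections of rank $d$. Its eigenvalues lie in $[0,1]$ and sum to $d$. By Lemma 4,
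$$
\operatorname{pr}\{p(f)\le\alpha\}\le\gamma+\operatorname{pr}(\mathcal N),\qquad\mathcal N=\{p(f)\le\alpha,\ R\le x_\gamma\}.
$$

On $\mathcal N$, the event $\mathcal L$ has conditional probability at most $\alpha$, so $\mathbb E[\|G\|^21_{\mathcal L}|Z]\le\int_0^\alpha x_u\,\mathrm du$. The right side of (3.1) is at least $\int_0^\gamma x_u\,\mathrm du$. With $W=Z_J^\top G$, we obtain
$$
\mathbb E[W1_{\mathcal L}|Z]\ge(\gamma-\alpha)x_\gamma=\alpha y\qquad\text{on }\mathcal N .
$$
On the other hand, $W\le y-\eta^{-1}+\eta^{-1}e^{\eta(W-y)}$, and $y-\eta^{-1}\ge0$. Hence, on $\mathcal N$,
$$
\alpha y\le\alpha(y-\eta^{-1})+\eta^{-1}e^{-\eta y}\,\mathbb E[e^{\eta W}|Z],
$$
that is, $\mathbb E[e^{\eta W}|Z]\ge\alpha e^{\eta y}$. Unconditionally, $Z_J$ and $G$ are independent standard normal vectors, so $\mathbb Ee^{\eta W}=(1-\eta^2)^{-d/2}$. Markov's inequality bounds $\operatorname{pr}(\mathcal N)$ by the second term of (3.2). ∎

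**Proof of Theorem 2, upper bound in part 1.** Fix $\epsilon>0$, and put $\gamma=(2+\epsilon)\alpha$, $x=x_\gamma$ and $\Delta=x-d$. By the central limit theorem, $\inf_d\operatorname{pr}(\chi_d^2>d+K\sqrt d)>0$ for every $K$. Hence $\Delta/\sqrt d\to\infty$ as $\alpha\to0$, uniformly in $d$. For small $\alpha$ and all $d$ we thus have $\Delta\ge4$ and $x\le2\Delta^2$.

Take $\eta=\Delta/x$ in Lemma 3. Then $\eta y=(1+\epsilon)\Delta\geq 1$ and $1-\eta^2\ge1-\eta=d/x$, so
$$
\beta_d(\alpha)\le\gamma+\alpha^{-1}(x/d)^{d/2}e^{-(1+\epsilon)\Delta}.
$$
The $\chi^2_d$ density $g_d$ decreases on $[d,\infty)$, and Stirling's formula gives $g_d(d)\ge c/\sqrt d$. Therefore, with constants free of $d$,
$$
\gamma\ge g_d(x+1)=g_d(d)\Big(\frac{x+1}d\Big)^{d/2-1}e^{-(\Delta+1)/2}\ge c\,x^{-1}(x/d)^{d/2}e^{-\Delta/2}.
$$
Squaring, and using $x\ge d$, gives $(x/d)^{d/2}e^{-\Delta}\le Cx^2\gamma^2$. It follows that
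$$
\beta_d(\alpha)/\alpha\le2+\epsilon+C(2+\epsilon)^2\Delta^4e^{-\epsilon\Delta}.
$$
The last term tends to zero uniformly in $d$, and $\epsilon$ is arbitrary. ∎

**Proof of Theorem 2, part 3.** Take $\epsilon=(2d^{-1}\log d)^{1/2}$, $\gamma=(1+\epsilon)\alpha$ and $\eta=\epsilon/2$. Since $\alpha<1/2$, the central limit theorem gives $x_\gamma\ge d+4$ for large $d$. Then $\eta y\ge\epsilon^2d/2=\log d$, and $(1-\eta^2)^{-d/2}\le e^{d\eta^2}=\sqrt d$. Lemma 3 yields
$$
\alpha\le\beta_d(\alpha)\le(1+\epsilon)\alpha+\alpha^{-1}d^{-1/2}. \qquad ∎
$$

### A.3 Lower bounds for HPD regions

**Proof of (3.4) and of the lower bound in part 1.** Let $f$ be as in (3.3), with $z>\{2\log(1+s)\}^{1/2}>1$. Direct calculation gives
$$
f'(0)=0,\qquad f''(0)=\omega_1(1+s)(z^2-1)\phi(z)>0 .
$$
All critical points of $f$ lie in $(-z,z/s)$, where they are the zeros of
$$
\ell(t)=\log\{(z-st)\phi(z-st)\}-\log\{(z+t)\phi(z+t)\}.
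$$
Since $\ell'''(t)=-2s^3(z-st)^{-3}-2(z+t)^{-3}<0$, there are at most three. They must be the local minimum at zero and one maximum on each side. Hence $\{f>f(0)\}\cup\{0\}$ is an interval.

At $t_-=-z-r_1$, the first term of (3.3) alone equals $f(0)$. At $t_+=(z+r_2)/s$, the second term alone equals $f(0)$. The interval therefore contains $[t_-,t_+]$. The mass of $f$ outside $[t_-,t_+]$ is $\bar p(z)$, which proves (3.4).

The function $\bar p$ is continuous and strictly decreasing. As $z\to\infty$, Mills' ratio gives $\bar\Phi(r_1)\sim(1+1/s)\bar\Phi(z)$ and $\bar\Phi(r_2)\sim(1+s)\bar\Phi(z)$. The other two terms are $o\{\bar\Phi(z)\}$. Since $\omega_1=s^2/(1+s^2)$,
$$
\bar p(z)\sim\frac{(1+s)^2}{1+s^2}\,\bar\Phi(z).
$$
For small $\alpha$, let $z_\alpha$ solve $\bar p(z_\alpha)=\alpha$. Changing the sign of $Z$ reflects $f$, so $p(f)<\alpha$ whenever $|Z|>z_\alpha$. Thus
$$
\beta_1(\alpha)\ge2\bar\Phi(z_\alpha)\sim\frac{2(1+s^2)}{(1+s)^2}\,\alpha .
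$$
Letting $s\to\infty$ gives $\liminf_{\alpha\to0}\beta_1(\alpha)/\alpha\ge2$. ∎

**Proof of Theorem 2, part 2.** The case $d=1$ has just been proved, so let $d\ge2$. Let $Z\sim N(0,I_d)$, $O=\operatorname{diag}(-1,1,\dots,1)$ and $v=\epsilon^d$. In the normal location model take
$$
X_1=Z,\qquad X_2=\epsilon OZ,\qquad\omega_2=v^2\omega_1 .
$$
Write $Z=re$ with $\|e\|=1$, and let $\Psi(r)=\operatorname{pr}(\chi_d^2>r^2)$. Then $f(0)=\omega_1(1+v)(2\pi)^{-d/2}\exp(-r^2/2)$.

If $f(t)\le f(0)$, each weighted component is at most $f(0)$ at $t$. For large $r$ this means that
$$
\|t-re\|\ge r_1,\qquad\|t-\epsilon rOe\|\ge\epsilon r_2,
\tag{A.1}
$$
where now $r_1^2=r^2-2\log(1+v)$ and $r_2^2=r^2-2\log(1+1/v)$. As $r\to\infty$, $\Psi(r_1)/\Psi(r)\to1+v$ and $\Psi(r_2)/\Psi(r)\to1+1/v$.

The second component contributes at most $\omega_2\Psi(r_2)\le\{v(1+v)+o(1)\}\Psi(r)$ to $p(f)$. Under the first component, the first inequality in (A.1) has probability $\Psi(r_1)$. Conditionally on that inequality, $t/r\Rightarrow e+E$ as $r\to\infty$, where $E$ is uniform on the unit sphere. Put
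$$
m(e)=\operatorname{pr}(\|e+E-\epsilon Oe\|<\epsilon).
$$
By the portmanteau theorem, the conditional probability of the second inequality has limit superior at most $1-m(e)$. Hence, for each $e$,
$$
\limsup_{r\to\infty}\frac{p(f)}{\Psi(r)}\le c(e):=(1+v)\{1-m(e)+v\}.
$$

For almost every $e$ we have $Oe\ne\pm e$. After magnification by $1/\epsilon$, the unit sphere centred at $e$ converges near the origin to the hyperplane $e^\perp$. This hyperplane cuts the unit ball centred at $Oe$ in a disc of radius $\{1-(e^\top Oe)^2\}^{1/2}>0$. So $\liminf_{\epsilon\to0}m(e)/\epsilon^{d-1}>0$ for almost every $e$. By Fatou's lemma, $\mathbb Em(e)$ is at least a positive multiple of $\epsilon^{d-1}$ for small $\epsilon$. Since $v=\epsilon^d$, we can fix $\epsilon$ with $\mathbb Ec(e)<1$.

Finally, $\Psi(\|Z\|)$ is uniform on $(0,1)$ and independent of $e$. Thus $\liminf_{\alpha\to0}\alpha^{-1}\operatorname{pr}\{p(f)<\alpha\,|\,e\}\ge1/c(e)$. Fatou's lemma and Jensen's inequality give
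$$
\liminf_{\alpha\to0}\beta_d(\alpha)/\alpha\ge\mathbb E\{1/c(e)\}\ge1/\mathbb Ec(e)>1 . \qquad ∎
$$

### A.4 Other pools

**Proof of Theorem 3, part 1.** Put $w=\alpha/4$. Take independent $X_1$ and $X_2$ with
$$
\Sigma_1=\operatorname{diag}(\epsilon^2,1-\epsilon^2),\qquad\Sigma_2=\sigma^2I_2,\qquad2\sigma^2=1/w-1 .
$$
Then $\widehat\omega=w$. Under the recentred pool, the first coordinate of $t$ has law
$$
(1-w)N(m,\epsilon^2)+wN(m,\sigma^2),\qquad m=(1-w)X_{1,1}+wX_{2,1}.
$$
Let $z=\Phi^{-1}(1-\alpha/4)$. The mass on either side of $[m-\epsilon z,m+\epsilon z]$ is less than $\alpha/4+w=\alpha/2$, so this interval contains the credible interval. The centre $m$ is normal with standard deviation at least $w\sigma$. Coverage is therefore at most
$$
\operatorname{pr}(|m|\le\epsilon z)\le\epsilon z/(w\sigma),
$$
which tends to zero with $\epsilon$. ∎

**Proof of Theorem 3, part 2.** Let $G_1,G_2$ be iid $N(0,1)$. For small $|h|$, put $G_h^*=G_1\cos h+G_2\sin h$ and
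$$
X_1=(G_1,\ G_1+G_2)^\top,\qquad X_2=(G_h^*,\ -G_1-G_2)^\top .
$$
Both covariance matrices are nonsingular with trace 3, so $\widetilde\omega=3/(6+\|X_1-X_2\|^2)$ for every $n$. At $h=0$ this equals
$$
w(G_1,G_2):=3/\{6+4(G_1+G_2)^2\}.
$$
The pooled probability that the first coordinate of $t$ is positive is
$$
M_h=(1-\widetilde\omega)\Phi(G_1)+\widetilde\omega\,\Phi(G_h^*).
$$
Changing the signs of $G_1$ and $G_2$ maps $M_h$ to $1-M_h$. The error rate is thus $\mathcal E(h)=2\operatorname{pr}\{M_h>\Phi(z)\}$, where $z=\Phi^{-1}(1-\alpha/2)>0$. In particular $\mathcal E(0)=\alpha$.

Fix $G_2=g$. Since $\Phi^{-1}(M_h)$ lies between $G_1$ and $G_h^*$, the set of values of $G_1$ with $M_h>\Phi(z)$ agrees with $(z,\infty)$ except within distance $C|h|(1+|g|)$ of $z$. The function $M_h$ is smooth in $(h,G_1)$, with $M_0=\Phi(G_1)$ and $\partial_hM_h|_{h=0}=w(G_1,g)\phi(G_1)g$. By the implicit function theorem, for small $|h|$ the set is a half-line with endpoint $z-h\,w(z,g)g+o(h)$.

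The distance bound justifies dominated convergence in $g$, and gives
$$
\mathcal E'(0)=2\phi(z)\,\mathbb E\{w(z,G_2)G_2\}.
$$
This is negative, because $w(z,g)<w(z,-g)$ for $g>0$. Hence $\mathcal E(h)>\alpha$ for small negative $h$. ∎
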